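# On column scaling inexact dogleg methods for bound-constrained nonlinear systems with vanishing or unbounded Jacobian columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact dogleg method with strictly feasible iterates is proposed for a continuous system $F(x)=0$ on a box. Its steps are carried out by one scalar search per variable, so that fast convergence depends only on the directions of the columns of the Jacobian. Their lengths may vanish, blow up or fail to exist, on the boundary or inside the box.

Suppose that a limit point of the iterates solves the system, and that the normalized increments of $F$ along the coordinates converge there to the columns of a nonsingular matrix. For vanishing forcing terms, the whole sequence converges and the residuals decrease Q-superlinearly. They decrease Q-quadratically if the directions are Lipschitz with respect to the values of $F$ and the forcing terms are of the order of the residual. The radius and the constant of quadratic convergence are uniform over nearby solutions.

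A variant with quadratic programming subproblems has Q-quadratically convergent residuals at nonisolated solutions. It requires that an unknown monotone change of each variable turns $F$ into a map with a Lipschitz Jacobian, nonzero columns and a constrained error bound. For Hölder continuous $F$ in the nonsingular case, the local cost of the searches is also bounded.

**Key words:** bound-constrained equations, affine scaling, dogleg methods, inexact Newton methods, singular solutions, non-Lipschitz equations.

## 1 Introduction

We consider the problem

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$ and $F:\Omega\to\mathbb R^m$ is continuous. The main case is $m=n$.

Affine scaling methods, which go back to Coleman and Li [6], solve (1) with iterates in the interior of $\Omega$. Our starting point is the inexact dogleg method of Bellavia, Macconi and Pieraccini [3]. Their main result [3, Theorem 3.3] assumes that $F$ is smooth on an open set containing $\Omega$, that $F'$ is Lipschitz, and that the iterates converge to a solution where $F'$ is nonsingular. For elliptical trust regions it also assumes that the scaled Newton steps tend to zero. It then gives superlinear or quadratic convergence for suitable parameters.

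Very simple systems violate these hypotheses. Let

$$F(x)=\Phi(\psi(x)),\qquad \psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n)),\tag{2}$$

with each $\psi_i$ continuous and strictly increasing, and let $\Phi$ be linear and invertible. A Newton step multiplies $x_i$ by $2/3$ if $\psi_i(t)=t^3$, and by $-2$ if $\psi_i(t)=t^{1/3}$. For $F(x)=x^2$ on $[0,1]$, the method of [3] gives $x_{k+1}\ge x_k/2$. Yet in these examples only the lengths of the columns of $F'$ degenerate. Their directions are constant.

The classical hypotheses have been weakened in several ways. Locally Lipschitz semismooth maps are treated in [12]. Nonsingularity is replaced by an error bound in [8, 13], again for locally Lipschitz maps, and by Hölderian error bounds in [2, 15]. The exponents for which [2] obtains superlinear convergence cannot occur at an isolated singular solution [2, Proposition 1]. The semismooth* method [10] admits non-Lipschitz maps, but its regularity condition excludes $x^3$. Singular solutions are studied under 2-regularity in [9] and for analytic systems in [16]. For minimization without differentiability on the boundary, complexity bounds are given in [11].

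The closest earlier work is that of Brenner and Cancès [4]. They restore quadratic convergence for a degenerate equation by reparametrizing its known nonlinearity. Prescribed transformations are also used in [5, 7].

Here no transformation is supplied, and $F$ need not have the form (2). We prove the following results.

- Superlinear and quadratic convergence of the residuals hold under assumptions on the column directions alone (Theorem 3.2). These assumptions follow from those of [3, Theorem 3.3]. They require no differentiability and no Hölder error bound.
- If the directions are Hölder continuous with respect to the values of $F$, the convergence is uniform over nearby solutions, however close these are to a bound or a singularity (Theorem 3.3).
- For maps (2) in which $\Phi'$ has no zero column, the smoothness and error bound assumed in [13] need only hold for the unknown map $\Phi$ (Theorem 3.4).

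To our knowledge, no earlier result covers these classes.

Several ingredients are borrowed. The dogleg framework, the reset of the radius and the step back into the interior follow [3]. Scaling by column norms is classical [17]. Coordinatewise scalar solves and difference quotients tied to the residual come from nonlinear Gauss–Seidel and Steffensen methods [18], and the acceptance test is of the kind used in direct search [14]. The new element is the way a step is carried out: each variable is moved until $F$ has changed by the amount that the linear model assigned to it.

Section 2 describes the method and Section 3 analyzes its convergence. Section 4 treats its cost and gives examples. Section 5 contains final remarks.

### 1.1 Notation

The 2-norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $P$ is the projection onto $\Omega$. We write $F_k=F(x_k)$, $r_k=\|F_k\|$ and
$$Q_\rho(x)=\{z\in\Omega:\|z-x\|_\infty\le\rho\}.$$
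A *coordinate segment* is a segment parallel to some $e_i$. If $z$ and $z'=z+te_i$ lie in $\Omega$, with $t>0$ and $F(z')\ne F(z)$, the unit vector
$$\frac{F(z')-F(z)}{\|F(z')-F(z)\|}$$
is called the *$i$-chord* with endpoints $z,z'$.

## 2 The method

The following notion replaces the Jacobian at a point.

**Definition 2.1.** The map $F$ *has column directions* at $x^*\in\Omega$ if

- (i) $F$ is injective on every coordinate segment in some $Q_\rho(x^*)$, and
- (ii) for each $i$, the $i$-chords converge to a vector $a_i^*$ as their endpoints tend to $x^*$.

We then set $A^*=[a_1^*,\dots,a_n^*]$.

If $F$ is $C^1$ near $x^*$ and $F'(x^*)$ has no zero column, then $A^*$ is $F'(x^*)$ with normalized columns. Unlike differentiability, the definition is unaffected by continuous strictly increasing changes of the individual variables.

Let $x_k\in\operatorname{int}(\Omega)$ with $r_k>0$ and a radius $\Delta_k\in(0,1]$ be given, and set
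$$\varepsilon_k=\min\{r_k,\Delta_k\}^2.$$
We first form a matrix $A_k=[a_{k,1},\dots,a_{k,n}]$. If the partial derivative $\partial_iF(x_k)$ is available and nonzero, $a_{k,i}$ is its normalization. Otherwise we start from $t=\frac12\min\{\varepsilon_k,u_i-(x_k)_i\}$ and square $t$ until $z=x_k+te_i$ satisfies

$$\|z-x_k\|\le\varepsilon_k,\qquad \|F(z)-F_k\|\le\varepsilon_k.\tag{3}$$

Then $a_{k,i}$ is the $i$-chord with endpoints $x_k,z$, or zero if $F(z)=F_k$. In both cases, a nonzero column is an $i$-chord, or a limit of $i$-chords, joining $x_k$ to points that satisfy (3).

The model is $\|F_k+A_kw\|$ and the trust region is $\|w\|\le\Delta_k$. When $F'(x_k)=A_kC_k$, with $C_k$ the diagonal matrix of column norms, this is the usual model in the scaled variable $w=C_kp$. An inexact Newton vector satisfies

$$\|F_k+A_kw_k^{IN}\|\le\eta_kr_k,\qquad \eta_k\in[0,1).\tag{4}$$

With $g_k=A_k^TF_k$, the Cauchy vector is

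$$w_k^C=-\min\left\{\frac{\Delta_k}{\|g_k\|},\frac{\|g_k\|^2}{\|A_kg_k\|^2}\right\}g_k,\tag{5}$$

or zero if $g_k=0$. If (4) has no solution, we set $w_k^{IN}=w_k^C$. The dogleg vector $w_k$ is the point of the segment $[w_k^C,w_k^{IN}]$ that lies in the trust region and is nearest to $w_k^{IN}$.

A vector $w$ is turned into a trial point $S_k(w)$ as follows.

> **STAIRCASE STEP**
>
> Set $z^0=x_k$. For $i=1,\dots,n$:
>
> 1. If $|w_i|\le\varepsilon_k/n$, set $z^i=z^{i-1}$ and pass to the next $i$.
> 2. Let $\sigma=\operatorname{sign}w_i$, let $T$ be the largest $t\le1$ with $z^{i-1}+\sigma te_i\in\Omega$, and define
> $$\phi(t)=\sigma\,a_{k,i}^T\big(F(z^{i-1}+\sigma te_i)-F(z^{i-1})\big).$$
> 3. Set $t=\min\{|w_i|,T\}$. While $\phi(t)<|w_i|$ and $t<T$, set $t=\min\{2\sqrt t,T\}$.
> 4. If $\phi(t)<|w_i|$, call $i$ *blocked*. Otherwise replace $t$ by a point of $[0,t]$ at which $\big|\phi-|w_i|\big|\le\varepsilon_k/n$.
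> 5. Set $z^i=z^{i-1}+\sigma te_i$.
>
> Starting from $\theta=1/2$, square $\theta$ until $y=z^n+\theta(x_k-z^n)$ satisfies $\|F(y)-F(z^n)\|\le\varepsilon_k$. Return $S_k(w)=y$.

The procedure may evaluate $F$ on the boundary, but never outside $\Omega$. A trial point $y$ is accepted if

$$\|F(y)\|\le(1-\beta\Delta_k^2)\,r_k.\tag{6}$$

> **COLUMN SCALING INEXACT DOGLEG (CS_ID) METHOD**
>
> Input: $x_0\in\operatorname{int}(\Omega)$; $\beta,\delta,\Delta_{min}\in(0,1)$; $\Delta_0\in[\Delta_{min},1]$.
>
> For $k=0,1,\dots$, as long as $F_k\ne0$:
>
> 1. Choose $\eta_k\in[0,1)$ and $\xi_k\in[0,1-\beta]$. Form $A_k$, $w_k^C$, $w_k^{IN}$ and $w_k$.
> 2. (Optional.) Try one point $y\in\operatorname{int}(\Omega)$. If $\|y-x_k\|\le\sqrt{r_k}$ and $\|F(y)\|\le\xi_kr_k$, go to Step 5.
> 3. Set $y=S_k(w_k)$. If (6) fails, set $y=S_k(w_k^C)$.
> 4. If (6) still fails, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\delta\Delta_k$, and end the iteration.
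> 5. Set $x_{k+1}=y$ and choose $\Delta_{k+1}\in[\Delta_{min},1]$.

We call $\eta_k$ and $\xi_k$ the forcing terms. An iteration that reaches Step 5 is *successful*, and its point $y$ satisfies (6). Step 2 allows the projected Newton step of [3] to be tried before any search is made.

## 3 Convergence analysis

Section 3.1 collects the basic properties of the staircase step, and Section 3.2 proves global convergence. The rate at isolated solutions is established in Sections 3.3 and 3.4, and nonisolated solutions are treated in Section 3.5. Statements about limit points refer to runs that do not stop at an exact solution.

### 3.1 Finite termination and locality of the searches

The while loop of the staircase step terminates, since the iterates of $t\mapsto2\sqrt t$ tend to $4$ and $T\le1$. If $i$ is not blocked, then $\phi(0)<|w_i|\le\phi(t)$, so bisection finds the required point. The step back terminates by continuity and returns an interior point. Thus every iteration is well defined.

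The *staircase* from $y$ to $y'$ has the corners $z^i=(y_1',\dots,y_i',y_{i+1},\dots,y_n)$, $0\le i\le n$. At iteration $k$ we associate with it the vector $v(y,y')$ with components
$$v(y,y')_i=a_{k,i}^T\big(F(z^i)-F(z^{i-1})\big).$$
For the staircase built by $S_k(w)$ we write $\hat w=v(x_k,z^n)$. By construction,

$$|\hat w_i-w_i|\le\varepsilon_k/n\ \ \text{if $i$ is not blocked},\qquad t=T\ \text{ and }\ \sigma(\hat w_i-w_i)<0\ \ \text{if $i$ is blocked}.\tag{7}$$

**Lemma 3.1.** *Let $y,y'\in\Omega$ and $\omega\le1$, and let the columns of $A_k$ be unit vectors. Suppose that, whenever $y_i\neq y_i'$, the $i$-chord joining $z^{i-1}$ and $z^i$ exists and is within $\omega$ of $a_{k,i}$. Then $v=v(y,y')$ satisfies $\operatorname{sign}v_i=\operatorname{sign}(y_i'-y_i)$ and*

$$\|F(y')-F(y)-A_kv\|\le2\omega\|v\|_1,\qquad \|F(z^i)-F(y)\|\le2\|v\|_1\quad(0\le i\le n).\tag{8}$$

*Proof.* Let $y_i\ne y_i'$ and $h=F(z^i)-F(z^{i-1})$. Then $h=\operatorname{sign}(y_i'-y_i)\|h\|\,a$, where $a$ is the chord. Since
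$$a_{k,i}^Ta=1-\tfrac12\|a-a_{k,i}\|^2\ge\tfrac12,$$
the sign of $v_i$ is as stated and $\|h\|\le2|v_i|$. Moreover, $\|h-v_ia_{k,i}\|$ is the distance from $h$ to the line spanned by $a_{k,i}$, so it is at most $\omega\|h\|$. Summing over $i$ gives (8). $\square$

When this lemma applies to the staircase built by $S_k(w)$, (7) yields

$$\hat w_iw_i\ge0,\qquad |\hat w_i|\le|w_i|+\varepsilon_k/n.\tag{9}$$

**Lemma 3.2.** *Let $F$ have column directions at $x^*$. For every $\rho>0$ there is $\rho'>0$ with the following property. If $x_k\in Q_{\rho'}(x^*)$, $\varepsilon_k\le\rho'$ and $\|w\|\le\rho'$, then all points used to compute $A_k$ and $S_k(w)$ lie in $Q_\rho(x^*)$.*

*Proof.* We may take $\rho\le1$ so small that $F$ is injective on the coordinate segments of $Q=Q_\rho(x^*)$ and all $i$-chords in $Q$ are within $1/2$ of $a_i^*$. Let $s=\rho^2/16$. By compactness there is $\mu>0$ such that $\|F(z')-F(z)\|\ge\mu$ whenever $z,z'\in Q$ differ in exactly one coordinate, by at least $s$. Set $\rho'=\min\{s,\mu/2\}$.

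The points used for $A_k$ lie in $Q$. Hence $a_{k,i}^Ta\ge1/2$ for every $i$-chord $a$ in $Q$.

Assume that $z^{i-1}\in Q$. Its $i$th entry is still $(x_k)_i$, so trial points with $t\le\rho/2$ lie in $Q$. The while loop starts with $t\le s$, and a value $t<s$ is followed by one below $2\sqrt s=\rho/2$. A value $t\in[s,\rho/2]$ ends the loop, because then $\phi(t)\ge\mu/2\ge|w_i|$. Thus the $i$th search stays in $Q$. The step back stays in $Q$ by convexity. $\square$

### 3.2 Global convergence

**Theorem 3.1.** *Let $x^*$ be a limit point of $\{x_k\}$ at which $F$ has column directions, and let $g^*=A^{*T}F(x^*)$. Then $P(x^*-g^*)=x^*$. In particular, if $x^*\in\operatorname{int}(\Omega)$ and $A^*$ has rank $m$, then $F(x^*)=0$.*

If $F$ is $C^1$ near $x^*$ and has nonzero columns there, the conclusion is the first-order optimality condition for minimizing $\|F\|^2$ on $\Omega$.

*Proof.* Suppose that $P(x^*-g^*)\ne x^*$. Then $F(x^*)\ne0$, and there is an index $j$ such that $g_j^*\ne0$ and $x^*-tg_j^*e_j\in\Omega$ for small $t>0$.

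We estimate the Cauchy trial point as $(x_k,\Delta_k)\to(x^*,0)$. By (3), $A_k\to A^*$ and $g_k\to g^*$. Since $\|A_k\|^2\le n$, formula (5) eventually gives $w_k^C=-\Delta_kg_k/\|g_k\|$. By Lemma 3.2 the staircase shrinks to $x^*$. Hence $j$ is not blocked, and Lemma 3.1 applies with $\omega\to0$. From (7) and (9) we obtain $\hat w=O(\Delta_k)$ and
$$g_k^T\hat w\le(g_k)_j\hat w_j\le-\Delta_k\frac{(g_k)_j^2}{\|g_k\|}+O(\Delta_k^2).$$
By (8), $F(S_k(w_k^C))=F_k+A_k\hat w+o(\Delta_k)$. Therefore, for some $c>0$,
$$\|F(S_k(w_k^C))\|=r_k+\frac{g_k^T\hat w}{r_k}+o(\Delta_k)\le r_k-c\Delta_k .$$

It follows that there are a neighborhood of $x^*$ and $\bar\Delta>0$ such that iteration $k$ is successful whenever $x_k$ is in that neighborhood and $\Delta_k\le\bar\Delta$. The radius is at least $\Delta_{min}$ when a point is first reached. So each iterate in the neighborhood is left by a successful iteration with $\Delta_k\ge\min\{\Delta_{min},\delta\bar\Delta\}$. This happens infinitely often, and (6) gives $r_k\to0$. This contradicts $F(x^*)\neq0$. $\square$

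### 3.3 Superlinear convergence: technical results

In this section and the next we assume the following.

**Assumption 1.** $m=n$, $F(x^*)=0$, $F$ has column directions at $x^*$, and $A^*$ is nonsingular.

Let
$$\kappa=\max\{\|v\|_1:\|A^*v\|=1\}\ge1.$$
Fix $Q=Q_\rho(x^*)$, with $\rho<1/2$, such that $F$ is injective on the coordinate segments of $Q$ and all $i$-chords in $Q$ are within $1/(16\kappa)$ of $a_i^*$. Let $A$ be any matrix whose $i$th column is such a chord, or a limit of such chords, for every $i$. Then $\|Av\|\ge\frac{15}{16\kappa}\|v\|_1$, and so

$$\|v\|_1\le\tfrac87\kappa\|Av\|\qquad\text{for all }v.\tag{10}$$

For distinct $y,y'\in Q$, summing along the staircase gives $F(y')-F(y)=Av$ with such a matrix $A$ and some $v\ne0$. Thus $F$ is injective on the compact set $Q$. In particular, the sets $\{z\in Q:\|F(z)\|\le t\}$ shrink to $x^*$ as $t\to0$.

For $b\in F(Q)$, let $\omega_b(t)$ be the supremum of $\|a-a'\|$ over all $i$ and all $i$-chords $a,a'$ with endpoints in $\{z\in Q:\|F(z)-b\|\le t\}$. Then

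$$\omega_b(t)\le\frac1{8\kappa},\qquad \lim_{t\to0}\omega_0(t)=0.\tag{11}$$

An order of convergence will follow from a quantitative form of (11).

**Assumption 2.** There are $L\ge0$ and $\nu\in(0,1]$ such that $\omega_b(t)\le Lt^\nu$ for all $b\in F(Q)$ and $t>0$.

The next lemma needs only Assumption 1. We state it for all small right-hand sides.

**Lemma 3.3.** *There is $\bar r\in(0,1]$, with $3\kappa\bar r\le\Delta_{min}$, such that the following holds. Let $\hat x\in Q$ and $b=F(\hat x)$ with $\|b\|\le\bar r$, and apply the method to $R=F-b$, so that $r_k=\|R(x_k)\|$. Suppose that $x_k\in Q$, $r_k\le\bar r$ and $\Delta_k\ge\Delta_{min}$.*

*Then $A_k$ is nonsingular and $w_k=w_k^{IN}$. The points used by $S_k(w_k)$, and any point accepted in Step 2, lie in $Q$. Moreover,*

$$\|R(S_k(w_k))\|\le\big(4\kappa\eta_k+26\kappa^2\,\omega_b(36\kappa^2r_k)+4r_k\big)\,r_k.\tag{12}$$

*Proof.* Write $r=r_k$ and $w=w_k^{IN}$. We have $\|F(x_k)\|\le2\bar r$ and $\varepsilon_k\le r^2$. For small $\bar r$, the point $x_k$ is therefore as close to $x^*$ as we wish, and $A_k$ satisfies (10). Hence (4) is solvable and
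$$\|w\|_1\le\tfrac87\kappa\cdot2r\le3\kappa r\le\Delta_{min}.$$
Thus $w_k=w$. For given $w$ and $\varepsilon_k$, the searches involve only differences of $F$, so Lemma 3.2 applies with the same $\rho'$ for every $b$. This gives the inclusion in $Q$ for $S_k(w)$. For Step 2 it follows from $\|y-x_k\|\le\sqrt r$.

We compare two staircases that end at $z^n$. One starts from $x_k$ and has the vector $\hat w$. The other starts from $\hat x$ and has the vector $v=v(\hat x,z^n)$. Lemma 3.1 applies to both with $\omega=1/(8\kappa)$.

By (9), $\|\hat w\|_1\le4\kappa r$. By (8), $\|R\|\le9\kappa r$ at the corners of the first staircase. By (8) and (10),
$$\|R(z^n)\|\ge\Big(\frac7{8\kappa}-\frac2{8\kappa}\Big)\|v\|_1\ge\frac{\|v\|_1}{2\kappa}.$$
So $\|v\|_1\le18\kappa^2r$, and $\|R\|\le36\kappa^2r$ at the corners of the second staircase. The points in (3) have $\|R\|\le2r$. Consequently Lemma 3.1 applies to both staircases with $\omega=\omega_b(36\kappa^2r)$, and
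$$R(z^n)=R(x_k)+A_k\hat w+E_1=A_kv+E_2,\qquad \|E_1\|\le8\kappa\omega r,\quad \|E_2\|\le\frac{\|v\|_1}{4\kappa}.$$
With $d=\hat w-w$, this gives $A_k(v-d)=R(x_k)+A_kw+E_1-E_2$. By (4) and (10),

$$\|v-d\|_1\le\tfrac87\kappa(\eta_k+8\kappa\omega)r+\tfrac27\|v\|_1.\tag{13}$$

If $i$ is not blocked, (7) gives $|v_i|\le|v_i-d_i|+r^2/n$.

If $i$ is blocked, then $t=T$, and $T<1$ because $\rho<1/2$. Thus $z_i^n$ is the bound of $\Omega$ in the direction $\sigma$. Since $\hat x$ is feasible, $\sigma(z_i^n-\hat x_i)\ge0$, and Lemma 3.1 gives $\sigma v_i\ge0$. On the other hand, $\sigma d_i<0$ by (7). Hence $|v_i|\le|v_i-d_i|$.

Summing over $i$ gives $\|v\|_1\le\|v-d\|_1+r^2$, and (13) yields
$$\|v\|_1\le\tfrac85\kappa(\eta_k+8\kappa\omega)r+\tfrac75r^2.$$
Finally, $\|R(z^n)\|\le2\|v\|_1$ by (8), and the step back adds at most $r^2$. This proves (12). $\square$

### 3.4 Superlinear convergence: main result

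**Theorem 3.2.** *Let $x^*$ be a limit point of the sequence generated by the CS_ID method, let Assumption 1 hold, and let $\eta_k\to0$ and $\xi_k\to0$. Then $x_k\to x^*$, all iterations are eventually successful, and*
$$\|F_{k+1}\|/\|F_k\|\to0.$$
*If Assumption 2 also holds and $\eta_k+\xi_k=O(\|F_k\|^\nu)$, then*
$$\|F_{k+1}\|=O(\|F_k\|^{1+\nu}).$$
*For $\nu=1$ the residuals thus converge Q-quadratically.*

*Proof.* The sequence $\{r_k\}$ is positive and nonincreasing, and it tends to zero because $x^*$ is a limit point. So there are infinitely many successful iterations. By (11), there is $k_0$ such that, for $k\ge k_0$, we have $r_k\le\bar r$ and the factor in parentheses in (12), with $b=0$, is at most $1-\beta$.

Take an iterate in $Q$ that is first reached at an index $k\ge k_0$. Then $\Delta_k\ge\Delta_{min}$ and Lemma 3.3 applies. Either the point of Step 2 is accepted, or $S_k(w_k)$ satisfies (6) and is accepted. In both cases $x_{k+1}\in Q$, $\Delta_{k+1}\ge\Delta_{min}$ and

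$$r_{k+1}\le\max\big\{\xi_k,\ 4\kappa\eta_k+26\kappa^2\omega_0(36\kappa^2r_k)+4r_k\big\}\,r_k.\tag{14}$$

By induction this holds at all later iterations. Since $x_k\in Q$ and $r_k\to0$, we get $x_k\to x^*$. Both rates follow from (14). $\square$

Suppose that $F$ is $C^1$ near $x^*$ and $F'(x^*)$ is nonsingular. Then Assumption 1 holds, and Assumption 2 holds with $\nu=1$ if $F'$ is Lipschitz (see Section 4.2). Moreover $r_k$ is comparable to $\|x_k-x^*\|$. Theorem 3.2 then gives for $\{x_k\}$ the rates of [3, Theorem 3.3], with no hypothesis on the scaled Newton steps.

When $F'$ is Lipschitz and nonsingular, the searches can eventually be avoided. Form $A_k$ from the Jacobian, let $p=C_k^{-1}w_k^{IN}$, and try in Step 2 the point used in [3],
$$y=x_k+\alpha_k\big(P(x_k+p)-x_k\big),\qquad \alpha_k\in(0,1),\quad\alpha_k\to1.$$
We have $\|x_k+p-x^*\|=O((\eta_k+r_k)r_k)$, and $P$ is nonexpansive. Hence $\|y-x_k\|=O(r_k)$ and $\|F(y)\|=O(\zeta_kr_k)$, where $\zeta_k=\eta_k+r_k+1-\alpha_k$. With $\xi_k=\min\{1-\beta,\sqrt{\zeta_k}\}$, this point is eventually always accepted, and an iteration costs one evaluation of $F$.

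Estimate (12) contains neither the column lengths nor the distance to the bounds. This gives a uniform result.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $\eta_k,\xi_k\le Kr_k^\nu$ for all $k$. Set*
$$K'=4\kappa K+26\kappa^2(36\kappa^2)^\nu L+4.$$
*There is $\rho_0>0$ with the following property. For every $\hat x\in Q_{\rho_0}(x^*)$ and every $x_0\in Q_{\rho_0}(x^*)\cap\operatorname{int}(\Omega)$, the method applied to $F-F(\hat x)$ stops at $\hat x$ or converges to it. At every iteration, starting from $k=0$,*
$$r_{k+1}\le K'r_k^{1+\nu}.$$

*Proof.* Choose $\hat r\in(0,\bar r]$ with $K'\hat r^{\nu/2}\le1-\beta$, and $\rho_0\le\rho$ with $\|F\|\le\hat r/2$ on $Q_{\rho_0}(x^*)$. Then Lemma 3.3 applies at $k=0$, with $r_0\le\hat r$. The induction in the previous proof, with $\omega_b$ in place of $\omega_0$, gives $x_k\in Q$ and

$$r_{k+1}\le K'r_k^{1+\nu}\le(1-\beta)\,r_k^{1+\nu/2}\tag{15}$$

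for all $k$. The convergence to $\hat x$ follows from the injectivity of $F$ on $Q$. $\square$

### 3.5 Nonisolated solutions

We now allow any $m$ and replace Assumptions 1 and 2 by the following.

**Assumption 3.** $F(x^*)=0$, and (2) holds on some $Q=Q_\rho(x^*)$ with continuous strictly increasing $\psi_i$. The Jacobian of $\Phi$ is Lipschitz on $\psi(Q)$ and has no zero column at $q^*=\psi(x^*)$. With $Z=\{q\in\psi(Q):\Phi(q)=0\}$, there is $\kappa_0$ such that
$$\operatorname{dist}(q,Z)\le\kappa_0\|\Phi(q)\|\qquad\text{for all }q\in\psi(Q)\text{ near }q^*.$$

Neither $\Phi$ nor $\psi$ is known to the method. We omit Step 2 and replace (4) by the constrained Levenberg–Marquardt subproblem of [13], written in the variable $w$.

Its bounds are measured as follows. For each $i$ and $\sigma=\pm1$, run the while loop of the staircase step from $x_k$ with $w_i=\sigma\sqrt{r_k}$. Set $\lambda_i^\sigma=\max\{0,\phi(T)\}$ if $i$ is blocked, and $\lambda_i^\sigma=\infty$ otherwise. Then $w_k^{IN}$ is the solution of

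$$\min\big\{\|F_k+A_kw\|^2+r_k^2\|w\|^2:\ -\lambda_i^-\le w_i\le\lambda_i^+,\ i=1,\dots,n\big\}.\tag{16}$$

Theorem 3.1 still holds, since its proof uses only the Cauchy vector.

**Theorem 3.4.** *Let $x^*$ be a limit point of the sequence generated by this variant, and let Assumption 3 hold. Then $x_k\to x^*$, and both $\{\|F_k\|\}$ and $\{\psi(x_k)\}$ converge Q-quadratically.*

*Proof.* If $z,z'\in Q$ differ only in coordinate $i$, and $s=\psi_i(z_i')-\psi_i(z_i)$, then

$$F(z')-F(z)=s\int_0^1\partial_i\Phi(\psi(z)+\theta se_i)\,d\theta.\tag{17}$$

Hence $F$ has column directions at $x^*$. We shrink $Q$ so that $\rho<1/2$ and each $\partial_i\Phi$ stays within $\frac14\|\partial_i\Phi(q^*)\|$ of $\partial_i\Phi(q^*)$. The error bound is unaffected, since the zeros nearest to $q$ tend to $q^*$ with $q$.

Let $x_k$ be close to $x^*$, and write $r=r_k$, $q=\psi(x_k)$, $J=\Phi'(q)$ and $c_i=\|Je_i\|$. The constants below do not depend on $x_k$. By (3) and (17), $A_k=J\operatorname{diag}(c_i)^{-1}+O(r^2)$ and

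$$a_{k,i}^T\big(F(z')-F(z)\big)=s\,\big(c_i+O(\|\psi(z)-q\|+|s|+r)\big).\tag{18}$$

On $Q$, the factor multiplying $s$ lies between two positive constants. In particular, the functions $\phi$ are increasing there. By Lemma 3.2, the searches that define $\lambda_i^\pm$ stay in $Q$, so a blocked search ends at a bound of $\Omega$.

Let $q+\bar d$ be a point of $Z$ nearest to $q$, so that $\bar d=O(r)$. Define
$$\bar w_i=a_{k,i}^T\big(\Phi(q+\bar d_ie_i)-\Phi(q)\big)=c_i\bar d_i+O(r^2).$$
By monotonicity, $\bar w$ is feasible for (16). Also $F_k+A_k\bar w=\Phi(q)+J\bar d+O(r^2)=O(r^2)$. The optimal value of (16) is therefore $O(r^4)$, and its solution $w$ satisfies
$$w=O(r),\qquad F_k+A_kw=O(r^2).$$

By Lemma 3.2, the staircase built by $S_k(w)$ lies in $Q$. Put $d=\psi(z^n)-q$. From (9) and (18) we get first $d=O(r)$ and then $\hat w_i=c_id_i+O(r^2)$.

Suppose that $i$ is blocked, so that $z_i^n$ is a bound. By (18), the function $\phi$ used to define $\lambda_i^\sigma$ has $\phi(T)=c_i|d_i|+O(r^2)<\sqrt r$. So that search was blocked as well, and
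$$|\hat w_i|<|w_i|\le\lambda_i^\sigma=|\hat w_i|+O(r^2).$$
Together with (7), this gives $\hat w=w+O(r^2)$. Hence
$$F(z^n)=F_k+Jd+O(r^2)=F_k+A_k\hat w+O(r^2)=O(r^2).$$
The step back changes $F$ by at most $r^2$. Since each $\psi_i$ is monotone, we also have $\|\psi(S_k(w))-q\|\le\|d\|$.

Thus there is $C$ such that, if $x_k$ is close enough to $x^*$ and $\Delta_k\ge\Delta_{min}$, then $w_k=w$, the iteration is successful, and
$$r_{k+1}\le Cr_k^2\le r_k/2,\qquad \|\psi(x_{k+1})-\psi(x_k)\|\le Cr_k.$$
Take an iterate sufficiently close to $x^*$, at the index $k$ where it is first reached. By induction, these estimates hold from then on, and the later points $\psi(x_j)$ stay within $2Cr_k$ of $\psi(x_k)$. So $\{\psi(x_j)\}$ converges. Its limit is $q^*$, because $x^*$ is a limit point, and hence $x_j\to x^*$. Finally, $\|\psi(x_j)-q^*\|\le2Cr_j$ and $r_j=O(\|\psi(x_j)-q^*\|)$, which gives the rate of $\{\psi(x_j)\}$. $\square$

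## 4 Cost and examples

### 4.1 An implementation of the searches

The rates above count linear systems or subproblems. We now count evaluations of $F$. The $i$th search needs only the components of $F$ that depend on $x_i$, so these evaluations are cheap for sparse systems.

We solve the scalar equations in a variable that resolves both ends of the interval. Let $[l',u']=[l_i,u_i]\cap[(x_k)_i-1,(x_k)_i+1]$ and
$$\chi(\tau)=l'+\frac{u'-l'}{1+e^{-\tan\tau}},\qquad |\tau|\le\frac\pi2,$$
extended by continuity at the ends. Let $z(\tau)$ be $z^{i-1}$ with its $i$th entry replaced by $\chi(\tau)$, and set
$$\varphi(\tau)=a_{k,i}^T\big(F(z(\tau))-F(z^{i-1})\big)-w_i.$$

Given a bracket of length $h$ for a zero of $\varphi$, we stop if $|\varphi|\le\varepsilon_k/n$ at one of its ends. Otherwise let $\tau_s$ be the zero of the secant through the ends. We evaluate $\varphi$ at the midpoint and at those of the points $\tau_s\pm h^{3/2}/2$ that lie in the bracket. We then keep a bracket formed by two consecutive points. This is a variant of Abbott's quadratic interval refinement [1].

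**Proposition 4.1.** *In the setting of Theorem 3.3, let $F$ be Hölder continuous on $Q$. As $\epsilon\to0$, the method reaches $r_k\le\epsilon$ with at most*
$$\log_{1+\nu}\log(1/\epsilon)+O(1)$$
*inexact linear solves and $O(\log(1/\epsilon))$ evaluations of $F$ per variable.*

*Suppose in addition that $F$ is $C^2$ along each segment of $Q$ parallel to $e_i$, wherever $l_i<z_i<u_i$, and that*

$$\|\partial_i^2F(z)\|\le\frac{M\,\|\partial_iF(z)\|}{\min\{1,\,z_i-l_i,\,u_i-z_i\}},\qquad i=1,\dots,n.\tag{19}$$

*Then $O((\log\log(1/\epsilon))^2)$ evaluations per variable suffice. The constants depend on $F$ and on the parameters, but not on $\hat x$ or $x_0$.*

*Proof.* By (15), $K'^{1/\nu}r_k\le(K'^{1/\nu}r_0)^{(1+\nu)^k}$. The choice of $\hat r$ and the bound $K'\ge4$ give $K'^{1/\nu}r_0\le\hat r^{1/2}\le1/4$. This proves the bound on the linear solves.

Let $H$ and $\gamma$ be the Hölder constant and exponent of $F$. Here $\varepsilon_k=r_k^2$. Choose $\Lambda\ge2$, with $\Lambda=O(\log(1/r_k))$, such that $H(2e^{-\Lambda})^\gamma\le\varepsilon_k/n$. Each loop that squares $t$ or $\theta$, and each while loop, takes $O(\log\Lambda)$ evaluations.

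The refinement stops once $\chi$ varies by at most $2e^{-\Lambda}$ on the bracket. With $s(\tau)=\min\{\chi-l',u'-\chi\}$, direct calculation gives

$$s\le2e^{-|\tan\tau|},\qquad \chi'\le s\sec^2\tau\le2,\qquad |\chi''|\le2\chi'\sec^2\tau.\tag{20}$$

So the refinement has stopped when $h\le e^{-\Lambda}$. Each round at least halves $h$, and $O(\Lambda)$ rounds suffice. By (15), the sum of $\log(1/r_k)$ over the iterations with $r_k>\epsilon$ is $O(\log(1/\epsilon))$. This proves the first bound on the evaluations.

Now assume (19). The vector $\partial_iF$ is zero or its direction is a limit of $i$-chords, so $\|\partial_iF\|\le2a_{k,i}^T\partial_iF$. With (20) this yields
$$|\varphi''|\le(2M+2)\,\varphi'\sec^2\tau.$$
Let $\Gamma=18(M+1)\Lambda^2$. After $O(\log\Lambda)$ rounds we have $h\le\Gamma^{-2}$. If $|\tan\tau|\ge\Lambda$ on the whole bracket, the refinement stops by (20). Otherwise, on the bracket,
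$$\cos\tau\ge\frac1{\sqrt2\Lambda}-h\ge\frac1{3\Lambda},\qquad\text{and so}\qquad|\varphi''|\le\Gamma\varphi'.$$

The function $\varphi$ is strictly increasing by Lemma 3.1, and Gronwall's inequality gives $\max\varphi'\le e\min\varphi'$ on the bracket. By the error formula for linear interpolation, the distance from $\tau_s$ to the zero of $\varphi$ is at most
$$e\Gamma h^2/8<h^{3/2}/2.$$
Each further round therefore reduces $h$ to at most $h^{3/2}$, and $O(\log\Lambda)$ rounds suffice. Multiplying by the number of iterations completes the proof. $\square$

Without a condition such as (19), the order $\log(1/\epsilon)$ cannot be improved. The proof is the classical adversary argument for bisection (compare [19]).

**Proposition 4.2.** *Consider any deterministic method that learns about $F$ only through its values, and its derivatives where they exist, at successive points $y_1,y_2,\dots\in[-1,1]$. There is a Lipschitz function $F$ on $[-1,1]$, satisfying Assumptions 1 and 2 with $L=0$, such that $|F(y_j)|\ge8^{-j}$ for all $j$.*

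*Proof.* Let $h_j=8^{-j}$, $c_0=0$, $I_0=[-1,1]$ and $f_0(x)=x$. Given $y_j$, choose $c_j=c_{j-1}\pm2h_j$ so that $y_j\notin I_j=[c_j-h_j,c_j+h_j]$. Let $f_j$ be the continuous function that equals $x-c_j$ on $I_j$, equals $f_{j-1}$ outside $I_{j-1}$, and is affine on the two remaining intervals. Its slopes there are $7/5$ and $7/9$. Answer the query according to $f_j$.

The limit $F$ of the $f_j$ is Lipschitz and strictly increasing, and it vanishes at $\lim c_j$. All its chords equal $1$. It agrees with $f_j$ near $y_j$, so the answers are consistent with $F$, and $|F(y_j)|\ge h_j$. $\square$

### 4.2 Examples

**Compositions.** Let $F$ have the form (2) and vanish at $x^*$. Suppose that $\Phi$ is $C^1$ with a nonsingular Jacobian at $\psi(x^*)$. Then (17) gives Assumption 1.

If $\Phi'$ is Hölder continuous with exponent $\nu$, Assumption 2 holds on a small $Q$. Indeed, $\Phi$ has a Lipschitz local inverse. So the points with $\|F(z)-b\|\le t$ have $\psi$-images within $O(t)$ of one another, and by (17) their $i$-chords differ by $O(t^\nu)$.

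Nothing is asked of the $\psi_i$ beyond continuity and strict monotonicity. They may behave like $t^p$ with $p>0$, or like $-t\log t$, at a bound. They may behave like $t^3$, $t^{1/3}$ or $\operatorname{sign}(t)e^{-1/|t|}$ at an unknown interior point. Their derivatives may even vanish almost everywhere. If $\psi_i(x_i)=(x_i-l_i)^{p_i}$ with $p_i>0$ and $\Phi$ is $C^2$, then $F$ is Hölder continuous and the chain rule gives (19).

**A map outside this class.** Let $F(x)=(x_1^{1+x_2},\,x_2-1)$ on $[0,1]\times[0,2]$, with $x^*=(0,1)$. Every 1-chord equals $e_1$. A 2-chord equals $e_2$ if $x_1=0$, and otherwise is parallel to $(x_1^{1+s}\log x_1,\,1)$ for some $s\in[0,2]$. Thus Assumption 1 holds with $A^*=I$.

The increments of $F$ over $[0,x_1]$ at two different values of $x_2$ have an unbounded ratio as $x_1\to0$. By (17), $F$ is therefore not a composition of the kind just described.

## 5 Final remarks

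Once the steps are carried out by scalar searches, the nonsingularity and continuity that an inexact dogleg method needs are properties of the column directions alone. The resulting theory contains the smooth nonsingular case of [3] and is uniform near singularities and bounds. For maps of the form (2) with nonzero columns of $\Phi'$, it also extends the error bound theory of [13] to unknown variables.

The results have some limits. The rates concern the residuals, and their translation into rates for $x_k$ depends on the modulus of continuity of $F^{-1}$ or $\psi^{-1}$. The map must be continuous and computable on the closed box. Theorem 3.1 says nothing at points without column directions, which may include points where a column of a smooth Jacobian vanishes. Finally, the analysis assumes exact arithmetic, and no numerical experiments are reported.
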